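# Cheap Subgradients Need Randomness: An Unconditional Lower Bound for ReLU Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the cost of one Clarke subgradient of a ReLU network at an input where pre-activations vanish. With a random direction, it costs a constant number of forward passes (Kakade and Lee, 2018). The known deterministic methods lose a factor of the input dimension $d$, and Bolte et al. (2023) record the reduction of that factor as an open question. We prove that it cannot be reduced to a constant: there are ReLU architectures with $O(d^2)$ real weights on which every deterministic algebraic computation tree needs $\Omega(d^2\log d)$ steps.

The bound uses no complexity hypothesis and no restriction on degrees or constants. It holds even if the network is promised to compute a linear function and the algorithm only has to decide whether the gradient is zero. For fully connected networks of width $O(n)$ and constant depth, the same argument shows that the deterministic cost is $n^{\omega\pm o(1)}$, provided the matrix multiplication exponent $\omega$ exceeds $2$. The main step is a parity argument for complex links, which combines constraints that correctness imposes on disjoint sets of real inputs.

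## 1 Introduction

Training, sensitivity analysis and feature attribution all ask a network for a derivative. They rely on two properties of backpropagation. Its output is determined by the function the network computes, and its cost is a constant multiple of one evaluation, whatever the number of inputs. For smooth programs this is the cheap gradient principle (Baur and Strassen, 1983; Griewank and Walther, 2008).

At a kink the first property fails. The network $\mathrm{ReLU}(x)-\mathrm{ReLU}(-x)$ computes the identity, and backpropagation with $\mathrm{ReLU}'(0)=0$ reports derivative $0$ at the origin. Two general repairs are known. Lexicographic differentiation breaks ties along $d$ successive directions and costs up to $d$ passes (Nesterov, 2005; Khan and Barton, 2015). The method of Kakade and Lee (2018) breaks them along one random direction and returns a Clarke subgradient almost surely, at six times the cost of evaluation. This leaves the question of whether one method can be deterministic, always correct and cheap.

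We show that none can. The difficulty is that a single subgradient reveals little. The natural attempt is to hide a matrix $J$ that is expensive to compare with zero inside the function $\|Jx\|_1$. This fails, because $0$ is a Clarke subgradient at the origin for every $J$. The answer becomes unique if the network is linear, but it then consists of only $d$ numbers, which one backward pass produces once the right activation pattern is known.

Our network is linear on several disjoint families of weights, and on each family its gradient is a different row of a hidden matrix. On the $j$-th family, the equations tested by a correct algorithm must force row $j$ to vanish. These are statements about real solutions, and they do not continue analytically from one family to another. The parity of an Euler characteristic does continue, and it is enough to charge the algorithm for all the rows together. We obtain three results.

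1. Deterministic subgradients of ReLU networks have overhead $\Omega(\log d)$ (Theorem 3.2). The bound applies to every generalized derivative that equals the gradient on linear functions, and it tolerates any relative error below $1$ (Corollary 3.4).
2. On fully connected networks, one deterministic subgradient costs as much as matrix multiplication, up to a factor $n^{o(1)}$ and an additive $O(n^2)$ (Theorem 3.3).
3. Both bounds follow from a statement in real algebraic geometry (Theorem 4.3). Suppose that each block of coordinates is forced to vanish on the real zeros of a polynomial, over its own open set of parameters. Then, at a generic parameter, every direction is a limit of gradient directions.

Throughout, "deterministic" refers to algebraic computation trees with exact real arithmetic. "Unconditional" means that nothing unproved is assumed, and in particular not $\omega>2$.

Section 2 reviews earlier work, and Section 3 states the model and the theorems. Section 4 builds the network and states the parity theorem, and Section 5 turns it into lower bounds. Sections 6 and 7 give the limitations and the conclusion. All proofs are in Appendix A.

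## 2 Previous Work

Nesterov (2005) introduced lexicographic derivatives. Khan and Barton (2013, 2015) and Griewank (2013) developed methods of automatic differentiation that return valid generalized derivatives, at a worst-case overhead that grows with the dimension. Bolte et al. (2023, §5.2), citing Khan (2018), state that reducing this factor is open even when the only nonsmooth operation is univariate. Their paper also contains the lower bounds closest to ours. Computing $d$ prescribed directional derivatives of a ReLU program is as hard as matrix multiplication, and finding two distinct subgradients is NP-hard. Neither result bounds the cost of one subgradient of the algorithm's choice. We take the question from this line of work, and we know of no published superlinear lower bound for it.

The known results with constant overhead relax the problem. Kakade and Lee (2018) use randomness. Bolte and Pauwels (2021) replace the Clarke subdifferential by conservative fields, which depend on the program. Lee, Park and Aiken (2023) and Baumgärtner and Bethke (2024) prove backpropagation correct under conditions on the biases or on the active kinks. Theorem 3.2 shows that some relaxation is necessary.

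Algebraic complexity supplies the model (Ben-Or, 1983) and our final counting steps. These are the degree bound of Strassen (1973), applied to a gradient as in Baur and Strassen (1983), and the relation between border rank and $\omega$ (Bini, 1980). Bounds for decision problems obtained from a generic path appear in Bürgisser, Karpinski and Lickteig (1991) and Lickteig (1996). Bürgisser (2004) converts a test for the graph of a polynomial into an approximate computation of it by perturbation, and Section 5 follows that pattern.

The random direction of Kakade and Lee plays the role of the random vector in Freivalds' (1979) test of a matrix product, whose derandomization is studied by Künnemann (2018) and Bennett et al. (2024). A verifier of a product must cut out the whole graph of the product. A subgradient algorithm need not, and Theorem 4.3 addresses this difference.

That theorem draws on two classical ideas. Complex conjugation constrains Euler characteristics modulo $2$, and such parities are generically constant in algebraic families (Sullivan, 1971; Coste and Kurdyka, 1992; McCrory and Parusiński, 1997). The topology of the complex link of a hypersurface is governed by its polar curve (Lê, 1973). We prove the versions we need, citing the invariance of complex links from Goresky and MacPherson (1988).

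## 3 A deterministic subgradient is not cheap

In this section, we fix the model and state the lower bounds.

An *architecture* $\mathcal N$ is a directed acyclic graph with $d$ inputs and one output. Every non-input vertex applies ReLU or the identity to a weighted sum of its predecessors. The size $s$ is the number of edges. Weights $w\in\mathbb R^s$ determine a function $f_w:\mathbb R^d\to\mathbb R$, which can be evaluated in $O(s)$ steps.

Hidden identity units are a convenience. Replacing each by $\mathrm{ReLU}(u)-\mathrm{ReLU}(-u)$ multiplies the size by at most four and weakens our lower bounds by only $O(s)$.

The Clarke subdifferential $\partial f_w(x)$ is the convex hull of the limits of gradients of $f_w$ at points tending to $x$. A *computation tree* is a finite tree that receives real inputs. Each internal node either applies one of $+,-,\times,\div$ to inputs, earlier results or real constants, or branches three ways on the sign of such a value. The cost is the depth. The tree may depend arbitrarily on the architecture.

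**Definition 3.1 (Subgradient cost and zero test).** Let $T(\mathcal N)$ be the least depth of a tree that outputs an element of $\partial f_w(0)$ for every $w$. A *zero test* is a tree that, on every $w$ for which $f_w$ is a linear function, never divides by zero and correctly decides whether $f_w\equiv0$. Nothing is required on other inputs. Let $T_0(\mathcal N)$ be the least depth of a zero test.

A linear function has only one subgradient, and its coordinates can be tested one by one. Hence $T_0(\mathcal N)\le T(\mathcal N)+d$.

**Theorem 3.2 (No deterministic cheap subgradient principle).** For every sufficiently large power of two $d$, there is an architecture $\mathcal N_d$ with $d$ inputs and at most $7d^2$ edges such that
$$T_0(\mathcal N_d)\ \ge\ \tfrac1{288}\,d^2\log_2d-O(d^2).$$
In particular, $T(\mathcal N_d)=\Omega(s\log d)$.

On the same architecture, the algorithm of Kakade and Lee takes $O(s)$ steps.

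**Theorem 3.3 (Fully connected networks).** Let $n\ge2$ be a power of two. Let $\mathcal D_n$ be the fully connected architecture with $n$ inputs, four hidden ReLU layers of width $4n$, and a linear output. Then, for every $\delta>0$,
$$T_0(\mathcal D_n)\ \ge\ \frac{n^\omega}{18\log_2n}-O(n^2),\qquad T(\mathcal D_n)=O(n^{\omega+\delta}).$$

If $\omega>2$, the best deterministic overhead on these networks is therefore $n^{\omega-2\pm o(1)}$. A recent preprint gives $\omega\le9/4$ (OpenAI, 2026), and $\omega=2$ has not been excluded. Theorem 3.2 holds in either case.

**Corollary 3.4 (Approximation and few random bits).** Call an output $g$ *acceptable* for a linear $f_w$ if $|g-\nabla f_w|\le\gamma|\nabla f_w|$, where $\gamma<1$ is fixed. Suppose an algorithm uses $b\ge0$ random bits and runs a tree of depth at most $t$ for each seed. Suppose that, whenever $f_w$ is linear, it never divides by zero and its output is acceptable with probability greater than $1/2$. Then $2^b(t+d)\ge T_0(\mathcal N)$.

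The case $b=0$ covers Clarke, limiting, lexicographic and Goldstein subgradients. It also covers the ordinary gradient at a point where the network is promised to be differentiable.

## 4 What a zero test must verify

In this section, we extract one polynomial from a zero test and describe its gradient near its zero set.

### 4.1 The network

The median of $a$, $b$ and $0$ is computed by four ReLU units:
$$\phi(a,b)=\mathrm{ReLU}\bigl(a-\mathrm{ReLU}(a-b)\bigr)-\mathrm{ReLU}\bigl(-a-\mathrm{ReLU}(b-a)\bigr).$$
For every real $a$,
$$\phi(a,\lambda a)=a\ \text{ if }\lambda>1,\qquad \phi(a,\lambda a)=0\ \text{ if }\lambda<0. \tag{1}$$

Let $U(\theta)$ and $U'(\theta)$ be $m\times d$ matrices of real polynomials in $\theta=(\theta_1,\dots,\theta_p)$, and put $N=md\ge2$. For $K,K'\in\mathbb R^{m\times d}$, define
$$f(x)=\sum_{j=1}^m\phi\Bigl(\bigl(Kx-U(\theta)x\bigr)_j,\ \bigl(K'x-U'(\theta)x\bigr)_j\Bigr). \tag{2}$$
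In the applications, $U$ and $U'$ are the matrices of linear subnetworks, and $K$ and $K'$ are skip connections. A *test for $(U,U')$* is a zero test for the family (2), with inputs $(\theta,K,K')$.

The hard inputs have the form
$$K=U(\theta)+z,\qquad K'=U'(\theta)+\Lambda z,\qquad \Lambda=\mathrm{diag}(\lambda_1,\dots,\lambda_m), \tag{3}$$
where $z$ is an $m\times d$ matrix with rows $z_1,\dots,z_m$. Define the *chambers*
$$O_j=\{\lambda\in\mathbb R^m:\ \lambda_j>1,\ \ \lambda_i<0\text{ for all }i\ne j\}.$$
By (1), if $\lambda\in O_j$, then $f$ is the linear function $x\mapsto z_j\cdot x$.

When we count the *multiplications* of a division-free circuit, additions and multiplications by constants are free.

**Lemma 4.1 (The polynomial of a generic path).** Suppose $(U,U')$ has a test of depth $t$. Then there are a nonempty open set $\Theta\subset\mathbb R^p$ and a real polynomial $h(\theta,K,K')$, computable with $3t$ multiplications, such that
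$$H(\theta,\lambda,z):=h\bigl(\theta,\ U(\theta)+z,\ U'(\theta)+\Lambda z\bigr)$$
has the following properties.

(i) $H(\theta,\lambda,0)=0$ identically.

(ii) If $(\theta,\lambda)\in\Theta\times O_j$, then every real zero $z$ of $H(\theta,\lambda,\cdot)$ close enough to $0$ has $z_j=0$.

### 4.2 Parity: combining the chambers

Each chamber constrains a single row, and a constraint on real zeros need not persist outside its chamber. For example, the real zeros of $u^2-\lambda v^2$ satisfy $u=0$ when $\lambda<0$, but not when $\lambda>0$. In this example the gradient takes every direction near the origin for both signs of $\lambda$. The next theorem shows that this property persists in general.

**Definition 4.2 (Limit gradient).** A vector $y\in\mathbb C^N$ is a *limit gradient* of a polynomial $H$ on $\mathbb C^N$ if there are points $z^{(i)}\to0$ and complex scalars $\mu_i$ with $\mu_i\nabla H(z^{(i)})\to y$.

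**Theorem 4.3 (Every vector is a limit gradient).** Let $H(\nu,z)$ be a real polynomial in $\nu\in\mathbb C^k$ and $z=(z_1,\dots,z_m)\in(\mathbb C^d)^m=\mathbb C^N$, with $H(\nu,0)=0$. Suppose that for each $j$ there is a nonempty open set $W_j\subset\mathbb R^k$ such that, for $\nu\in W_j$, every real zero of $H(\nu,\cdot)$ close enough to $0$ has $z_j=0$. Then, for all $\nu$ outside a proper algebraic subset of $\mathbb C^k$, every vector of $\mathbb C^N$ is a limit gradient of $H(\nu,\cdot)$.

The proof slices the complex zero set by a hyperplane that passes near the origin, and sorts the points of the slice by their first nonzero row. Over $W_j$ the $j$-th part has no real point, so its Euler characteristic is even. That number is the same for all generic parameters, so the whole slice has even Euler characteristic. If the normal of the hyperplane were not a limit gradient, the slice would be contractible. The degree of $H$ plays no role, which matters because a tree of depth $t$ can reach degree $2^t$.

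## 5 A zero test pays for half of a Jacobian

In this section, we compare the matrix $(U,U')$, which has $2m$ rows, with the matrix $V=U'-\Lambda U$, which has $m$ rows.

**Proposition 5.1 (A cheap system of equations).** Suppose $(U,U')$ has a test of depth $t$. Then there are a real diagonal matrix $\Lambda$ and a polynomial map $F(\theta,K,K')\in\mathbb C^N$, computable with $9t$ multiplications, such that the closure $G$ of
$$\bigl\{(\theta,z,y,\varepsilon):\ \varepsilon\ne0,\ \ F\bigl(\theta,U(\theta)+z,U'(\theta)+\Lambda z\bigr)=\varepsilon y\bigr\}$$
contains $\Delta=\mathbb C^p\times\{0\}\times\mathbb C^N\times\{0\}$.

The displayed set is a graph over $(\theta,z,\varepsilon)$. So $G$ is an irreducible variety of dimension $p+N+1$, and $\Delta$ has codimension one in it. In words, the equations $K'-\Lambda K=V(\theta)$ and $F=\varepsilon y$ recover both $U$ and $U'$ as $\varepsilon\to0$. We measure the consequence in two ways.

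### 5.1 Degree: the unconditional bound

Write $\mathrm{gdeg}(U)$ for the degree of the graph of a polynomial map $U$, as a complex affine variety.

**Proposition 5.2 (Halving the rows: degree).** With $t$ and $\Lambda$ as in Proposition 5.1,
$$\mathrm{gdeg}(U,U')\ \le\ 2^{9t+N}\,\mathrm{gdeg}(U'-\Lambda U).$$

We now need a small linear network whose matrix has a graph of large degree. A *block* is a $d\times d$ matrix that agrees with the identity except for one principal $2\times2$ submatrix, whose four entries are free weights. Applying a block takes four edges.

**Lemma 5.3 (Products of blocks).** Let $M=d(d-1)/2$. The positions of $M$ blocks can be chosen so that their product $P(\theta)$, $\theta\in\mathbb C^{4M}$, satisfies
$$\log_2\mathrm{gdeg}(P)\ \ge\ \tfrac14d^2\log_2d-O(d^2).$$

The positions are chosen at random, as in the walk of Kac (1956) on the rotation group. After four halvings, so few entries remain that the logarithm of the degree is at most $\frac18d^2\log_2d$. The four tests must account for the difference, which gives Theorem 3.2.

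### 5.2 Border rank: the exponent

For a finite list $Q$ of quadratic forms, let $r(Q)$ be the least $r$ such that $Q$ is a limit of lists, each of which lies in the span of $r$ products of two linear forms. Let $r_m$ be this number for the entries of the product of an $m\times n$ and an $n\times n$ matrix of variables.

**Proposition 5.4 (Halving the rows: rank).** Let $U=XY$ and $U'=X'Y$, where $X,X'$ are $m\times n$ matrices of variables and $Y$ is an $n\times n$ matrix of variables. If $(U,U')$ has a test of depth $t$, then $r_{2m}\le r_m+9t$.

## 6 Limitations

| Limitation | Consequence |
|---|---|
| **(L1)** The unconditional overhead is logarithmic. | Constant overhead is ruled out. For general sparse architectures, the optimal overhead remains between $\log d$ and $d$. |
| **(L2)** Weights are real numbers. | The hard inputs may be irrational. We claim nothing about bit complexity or integer weights, where arithmetic on very large numbers can replace a random vector, as in Korec and Wiedermann (2014). |
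| **(L3)** The bound is worst case. | The hard weights form a null set and have arbitrarily small gradients. Relative error is covered, but fixed additive error is not. |
| **(L4)** The derivative is taken in $x$. | The vector $x$ may be an input or a block of trainable parameters. Subgradients taken jointly in $x$ and all the weights are not covered. |
| **(L5)** The operations are rational. | We do not treat algorithms that call square roots or transcendental functions. |

## 7 Conclusion

In exact real arithmetic, the cheap subgradient principle cannot be derandomized. This is already true for ReLU networks that compute linear functions, where all the usual notions of derivative agree. A deterministic algorithm must distinguish a pre-activation that vanishes identically from one that vanishes in the directions it has tried. Theorem 4.3 adds up the cost of doing so across the units of a layer. The remaining quantitative question is (L1): whether sparse networks force an overhead close to $d$.

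## Appendix A. Proofs

We first list the published results we use. We then prove the statements of Sections 4 and 5, and deduce those of Section 3. The product $y\cdot z=\sum_i y_iz_i$ is bilinear, and $|z|$ is the Hermitian norm. The notation $0<\tau\ll\rho\ll1$ means that $\rho$ is small enough and that $\tau$ is then small enough in terms of $\rho$.

### A.1 Preliminaries

**(F1) Euler characteristic** (van den Dries, 1998; McCrory and Parusiński, 1997). Semialgebraic sets have an integer Euler characteristic $\chi$. It is additive over finite semialgebraic partitions and invariant under semialgebraic bijections. On locally compact sets it is the Euler characteristic with compact supports, and hence a homeomorphism invariant. A compact contractible semialgebraic set has $\chi=1$.

**(F2) Semialgebraic topology** (Bochnak, Coste and Roy, 1998, Ch. 9; Durfee, 1983).

(a) A closed semialgebraic set meets every small enough closed ball about one of its points in a contractible set.

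(b) If $u\ge0$ is a continuous semialgebraic function on a compact semialgebraic set, then the inclusion $\{u=0\}\subset\{u\le\eta\}$ is a homotopy equivalence for all small $\eta>0$.

(c) (Hardt.) The target of a continuous semialgebraic map has a finite semialgebraic partition such that the map is a trivial fibration over each part.

**(F3) Complex links** (Verdier, 1976; Goresky and MacPherson, 1988, Part II, §§2.2–2.3). Given finitely many constructible subsets of $\mathbb C^k\times\mathbb C^N$, there is a finite Whitney stratification by smooth irreducible locally closed subvarieties in which each subset is a union of strata.

Suppose a stratum $S_0$ is Zariski open in $\mathbb C^k\times\{0\}$. Call $(\nu,y)$ *nondegenerate* if $(\nu,0)\in S_0$ and the linear form $(\nu',z)\mapsto y\cdot z$ vanishes on no limit at $(\nu,0)$ of tangent spaces to another stratum. The nondegenerate pairs contain a nonempty Zariski open set $\Omega\subset\mathbb C^k\times\mathbb C^N$. For such a pair, the *complex link* is
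$$\mathcal L(\nu,y)=\{(\nu,z):\ |z|\le\rho,\ y\cdot z=\tau\},\qquad 0<\tau\ll\rho\ll1.$$
Up to a homeomorphism that preserves the intersection with each stratum, it is independent of $(\nu,y)\in\Omega$, of $\rho$ and of $\tau$.

**(F4) Degree** (Strassen, 1973; Heintz, 1983). Define the degree of an algebraic set as the sum of the degrees of its irreducible components. Then $\deg(X\cap Y)\le\deg X\cdot\deg Y$. Degree is unchanged by invertible linear maps and by products with affine spaces. The graph of a polynomial map computable with $r$ multiplications has degree at most $2^r$.

**(F5) Gradients and border rank** (Baur and Strassen, 1983; Bini, 1980). If a polynomial is computable with $r$ multiplications, its gradient is computable with $3r$. The complex border rank of $n\times n$ matrix multiplication is at least $n^\omega$. The exponent $\omega$ is the same over $\mathbb R$ and $\mathbb C$ (Bürgisser, Clausen and Shokrollahi, 1997, Ch. 15).

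### A.2 Proof of Lemma 4.1 (the polynomial of a generic path)

On the input $w_\theta=(\theta,U(\theta),U'(\theta))$, the function (2) is zero. The leaves of the tree partition the values $\theta\in\mathbb R^p$ into finitely many semialgebraic sets, so one of these sets contains a nonempty open set $\Theta$. Consider the path to that leaf. The leaf answers that $f\equiv0$.

Represent each value on the path by a numerator and a denominator, using the usual rules for fractions. This takes at most three multiplications per arithmetic step. The tree does not divide by zero on $w_\theta$, so by induction every denominator is nonzero at $w_\theta$ for $\theta\in\Theta$.

Let $h$ be the sum of the squares of the numerators of those tested values whose outcome on the path is zero. Each such test adds one multiplication, so $3t$ multiplications suffice. The polynomial $h(w_\theta)$ vanishes on $\Theta$, and hence identically. This proves (i).

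For (ii), fix $\theta\in\Theta$ and let $w$ be a real zero of $h$ close to $w_\theta$. By continuity, the denominators remain nonzero, and every test with a nonzero outcome keeps its sign. Every test with outcome zero keeps that outcome, because $h$ is a sum of real squares. So $w$ reaches the same leaf. If $w$ has the form (3) with $\lambda\in O_j$, then $f(x)=z_j\cdot x$ is linear, and the answer at the leaf must be correct. Hence $z_j=0$. ∎

### A.3 Proof of Theorem 4.3 (every vector is a limit gradient)

Define the complex constructible sets
$$Y_j=\{(\nu,z):\ H(\nu,z)=0,\ \ z_1=\dots=z_{j-1}=0,\ \ z_j\ne0\}.$$
They partition $\{H=0,\ z\neq0\}$. Apply (F3) to $Y_1,\dots,Y_m$ and $\mathbb C^k\times\{0\}$. The last set is irreducible, so one stratum is Zariski open in it. Let $\Omega$ be as in (F3).

*Step 1: the slice has even Euler characteristic.* By (F1) and (F3), the integer $e_j=\chi(Y_j\cap\mathcal L(\nu,y))$ is the same for all $(\nu,y)\in\Omega$. The set $W_j\times\mathbb R^N$ is Zariski dense, so we may compute $e_j$ at a real pair with $\nu\in W_j$.

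For this pair, $Y_j\cap\mathcal L(\nu,y)$ is stable under complex conjugation. By hypothesis it has no real point when $\rho$ is small. Split it according to the sign of the imaginary part of the first non-real coordinate. Conjugation is a semialgebraic bijection between the two parts, so $e_j$ is even.

Since $\tau\neq0$, the link avoids $z=0$. Therefore
$$\chi\bigl(\{H=0\}\cap\mathcal L(\nu,y)\bigr)=e_1+\dots+e_m\quad\text{is even for every }(\nu,y)\in\Omega. \tag{4}$$

*Step 2: a missing direction makes the slice contractible.* Fix $(\nu,y)\in\Omega$ and write $H$ for $H(\nu,\cdot)$. Suppose that $y$ is not a limit gradient. Then there are $\rho_0,\beta>0$ such that
$$\mathrm{dist}\bigl(y,\ \mathbb C\,\nabla H(z)\bigr)\ge1/\beta\qquad\text{for }|z|<\rho_0. \tag{5}$$
In particular, $|y|\ge1/\beta$. Put
$$L(\rho,\tau,\eta)=\{z:\ |z|\le\rho,\ \ y\cdot z=\tau,\ \ |H(z)|\le\eta\},$$
and choose $0<\eta\ll\tau\ll\rho\ll1$ with $3\rho<\rho_0$ and $\beta\tau<\rho$.

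By (F2a) and (F2b), the set $L(2\rho,0,\eta)$ is contractible.

Next, the inclusion
$$\iota:\ L(\rho,\tau,0)\hookrightarrow L(3\rho,\tau,\eta)$$
is a homotopy equivalence. To see this, apply (F2c) to the map $z\mapsto(|z|,y\cdot z)$ on $\{H=0,\ y\cdot z\in\mathbb R\}$. By cylindrical decomposition, one part of the resulting partition of $\mathbb R^2$ contains a region $\{(a,b):0<a<a_0,\ 0<b<b_0(a)\}$, with $b_0$ continuous and positive. For $\tau\ll\rho\ll1$, this region contains $[\rho,3\rho]\times\{\tau\}$. The map is trivial over that segment, so $L(3\rho,\tau,0)$ deformation retracts onto $L(\rho,\tau,0)$. By (F2b), the inclusion of $L(3\rho,\tau,0)$ in $L(3\rho,\tau,\eta)$ is also a homotopy equivalence.

We now factor $\iota$ through $L(2\rho,0,\eta)$. A polynomial has finitely many critical values, so for small $\eta$ we have $\nabla H\ne0$ wherever $0<|H|<2\eta$. At such points with $|z|<\rho_0$, let $u(z)$ be the component of $y$ that is Hermitian-orthogonal to $\nabla H(z)$. Put
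$$\xi_1(z)=\overline{u(z)}/|u(z)|^2,\qquad \xi_0=\bar y/|y|^2.$$
Then $y\cdot\xi_0=y\cdot\xi_1=1$ and $\nabla H\cdot\xi_1=0$. By (5), both vectors have norm at most $\beta$.

Take a smooth function $\psi:\mathbb R\to[0,1]$ that has compact support in $(0,2\eta)$ and equals $1$ near $\eta$. The vector field
$$\xi=\psi(|H|)\,\xi_1+\bigl(1-\psi(|H|)\bigr)\,\xi_0$$
is smooth on $\{|z|<\rho_0\}$. Its flow has speed at most $\beta$ and increases $y\cdot z$ at unit rate. The flow keeps $H$ constant near $\{|H|=\eta\}$, so it preserves $\{|H|\le\eta\}$ in both time directions. Flowing for time $-\tau$ and then for time $\tau$ gives continuous maps
$$L(\rho,\tau,0)\longrightarrow L(2\rho,0,\eta)\longrightarrow L(3\rho,\tau,\eta)$$
whose composite is $\iota$.

The last space is nonempty because the middle one is. Thus $\iota$ is a homotopy equivalence of nonempty spaces that factors through a contractible space. Hence the compact set $L(\rho,\tau,0)$ is contractible, and its Euler characteristic is $1$. This contradicts (4).

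*Step 3: conclusion.* We have shown that $y$ is a limit gradient of $H(\nu,\cdot)$ whenever $(\nu,y)\in\Omega$. For $\nu$ outside a proper algebraic set, these vectors $y$ are dense in $\mathbb C^N$. The set of limit gradients is closed, so it is all of $\mathbb C^N$. ∎

### A.4 Proof of Proposition 5.1 (a cheap system of equations)

By Lemma 4.1, Theorem 4.3 applies with $\nu=(\theta,\lambda)$ and $W_j=\Theta\times O_j$. Its exceptional set lies in the zero set of a nonzero polynomial $q(\theta,\lambda)$. Fix a real $\lambda$ with $q(\cdot,\lambda)\not\equiv0$, and put
$$F=\nabla_Kh+\Lambda\nabla_{K'}h.$$
By (F5), $F$ is computable with $9t$ multiplications. By the chain rule, $\nabla_zH=F(\theta,U+z,U'+\Lambda z)$.

Let $q(\theta,\lambda)\ne0$. If $\nabla_zH$ were nonzero at $z=0$, all limit gradients would lie on one complex line. Since $N\ge2$, it follows that $\nabla_zH$ vanishes at $z=0$.

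Given $y\ne0$, choose $z^{(i)}\to0$ and $\mu_i$ with $\mu_i\nabla_zH(z^{(i)})\to y$. Then $|\mu_i|\to\infty$, and the points
$$\bigl(\theta,\ z^{(i)},\ \mu_i\nabla_zH(z^{(i)}),\ 1/\mu_i\bigr)\in G$$
converge to $(\theta,0,y,0)$. Such pairs $(\theta,y)$ are dense in $\mathbb C^p\times\mathbb C^N$, so $\Delta\subset G$. ∎

### A.5 Proof of Proposition 5.2 (degree)

Let $V=U'-\Lambda U$. In the space with coordinates $(\theta,K,K',v,y,\varepsilon)$, where $v,y\in\mathbb C^N$, consider the algebraic set
$$Z=\{K'-\Lambda K=V(\theta)\}\ \cap\ \{v=F(\theta,K,K')\}\ \cap\ \{v=\varepsilon y\}.$$
After a linear change of coordinates, the first set is the product of the graph of $V$ with an affine space. The second has degree at most $2^{9t}$. The third is cut out by $N$ quadrics. By (F4),
$$\deg Z\le2^{9t+N}\,\mathrm{gdeg}(V).$$

The open subset $Z\cap\{\varepsilon\ne0\}$ is a graph over $(\theta,K,\varepsilon)$. Its closure $Z_1$ is therefore an irreducible component of $Z$, of dimension $p+N+1$. The proper closed subset $Z_1\cap\{\varepsilon=0\}$ has dimension at most $p+N$.

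Let $\Gamma$ be the graph of $(U,U')$. By Proposition 5.1 and the substitution (3), the set $Z_1\cap\{\varepsilon=0\}$ contains $\Gamma\times\{0\}\times\mathbb C^N\times\{0\}$. This product is irreducible of dimension $p+N$, so it is a component. Hence
$$\deg\Gamma\le\deg\bigl(Z_1\cap\{\varepsilon=0\}\bigr)\le\deg Z_1\le\deg Z.\qquad∎$$

### A.6 Proof of Lemma 5.3 (products of blocks)

Give $SO(d)$ the bi-invariant metric in which the $M$ matrices $e_ae_b^{\top}-e_be_a^{\top}$, $a<b$, are orthonormal. The last-column map $SO(k)\to S^{k-1}$ is a Riemannian submersion with fibers isometric to $SO(k-1)$. By Stirling's formula,
$$\mathrm{vol}\,SO(d)=\prod_{k=2}^d\frac{2\pi^{k/2}}{\Gamma(k/2)}=2^{-\frac14d^2\log_2d+O(d^2)}, \tag{6}$$
where $\Gamma$ here denotes the gamma function.

Draw $E_1,\dots,E_M$ independently and uniformly from this orthonormal basis. For $\alpha\in(\mathbb R/2\pi\mathbb Z)^M$, put
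$$\Phi_k(\alpha)=e^{\alpha_kE_k}\cdots e^{\alpha_1E_1},\qquad\Phi_0=I,\qquad\Phi=\Phi_M.$$
Each factor is a block whose $2\times2$ submatrix is a rotation. We have
$$\zeta_k:=\Phi^{-1}\,\partial\Phi/\partial\alpha_k=\Phi_{k-1}^{-1}E_k\Phi_{k-1}.$$
So the absolute Jacobian determinant of $\Phi$ is
$$J(\alpha)=\prod_{k=1}^M\mathrm{dist}\bigl(\zeta_k,\ \mathrm{span}(\zeta_1,\dots,\zeta_{k-1})\bigr)\le1.$$

Fix $\alpha$ and condition on $E_1,\dots,E_{k-1}$. Conjugation is an isometry, so $\zeta_k$ is uniform on an orthonormal basis. If $\zeta_1,\dots,\zeta_{k-1}$ are linearly independent, the $k$-th squared distance therefore has conditional mean $(M-k+1)/M$. If they are dependent, the product is already zero. It follows that
$$\mathbb E\,J(\alpha)\ \ge\ \mathbb E\,J(\alpha)^2=M!/M^M\ \ge\ e^{-M}.$$

Integrating over $\alpha$, we find a choice of $E_1,\dots,E_M$ with $\int J\ge(2\pi/e)^M\ge1$. Use these positions for the blocks of $P$. By the area formula, $\int J$ is the integral over $SO(d)$ of the number of preimages under $\Phi$. By Sard's theorem, some regular value $Q$ therefore has at least $1/\mathrm{vol}\,SO(d)$ preimages.

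Each preimage gives a distinct solution $\theta$ of the following system: $P(\theta)=Q$, together with two linear equations and one quadratic equation per block, which say that the block is a rotation. At such a solution, the kernel of the differential of the rotation constraints is the tangent space of the torus. The differential of $P$ is injective on that space, because $Q$ is a regular value. So the Jacobian of the system has full column rank, and the solution is isolated over $\mathbb C$.

By (F4), the system has at most $2^M\mathrm{gdeg}(P)$ isolated solutions. Comparing with (6) proves the lemma. ∎

### A.7 Proof of Proposition 5.4 (rank)

Take $\Lambda$, $F$, $G$ and $\Delta$ from Proposition 5.1, with $\theta=(X,X',Y)$. The matrix $V=(X'-\Lambda X)Y$ satisfies $r(V)\le r_m$.

*A local branch.* The normalization of $G$ is smooth in codimension one. It contains an irreducible divisor $\tilde\Delta$ that maps finitely onto $\Delta$. Near a generic point of $\tilde\Delta$, the normalization and $\tilde\Delta$ are smooth, the map $\tilde\Delta\to\Delta$ is biholomorphic, and $\varepsilon$ vanishes only on $\tilde\Delta$.

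After absorbing a root of a unit, we may write $\varepsilon=\sigma^e$, where $\sigma$ is a reduced local equation of $\tilde\Delta$. Then $(\theta,y,\sigma)$ are local coordinates near some point $(\theta_0,y_0,0)$. We obtain a holomorphic function $z(\theta,y,\sigma)$ with
$$z(\theta,y,0)=0,\qquad F(\theta,U+z,U'+\Lambda z)=\sigma^ey.$$
Differentiating in $y$ shows that, for $\sigma\ne0$, the linear map
$$A:\ \dot z\mapsto D_KF[\dot z]+D_{K'}F[\Lambda\dot z]$$
is invertible at these points.

*Second-order terms.* Fix $y=y_0$ and a small $\sigma\ne0$. Regard $K=U+z$ and $K'=\Lambda K+V$ as functions of $\theta$, and substitute them into the circuit for $F$. Write $[u]_i$ for the degree-$i$ Taylor term of $u$ at $\theta_0$. At a multiplication,
$$[uv]_2=u(\theta_0)[v]_2+v(\theta_0)[u]_2+[u]_1[v]_1.$$
Let $\Pi$ be the span of the at most $9t$ products $[u]_1[v]_1$. Modulo $\Pi$, second-order terms propagate through the circuit by the chain rule for first derivatives. Moreover, $[\theta]_2=0$, $[V]_2=V$, and $F$ is constant along the branch. Thus, entry by entry,
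$$0\equiv A\bigl([K]_2\bigr)+D_{K'}F[V]\pmod\Pi .$$

Since $A$ is invertible, the entries of $[K]_2$ lie in the sum of $\Pi$ and the span of the entries of $V$. So do the entries of $[K']_2=\Lambda[K]_2+V$. Hence
$$r([K]_2,[K']_2)\le9t+r_m.$$
As $\sigma\to0$, this list converges to $(XY,X'Y)$. The set of lists satisfying the bound is closed, so $r_{2m}\le9t+r_m$. ∎

### A.8 Proof of Theorem 3.2 (the unconditional bound)

Let $P(\theta)$ be as in Lemma 5.3. The architecture $\mathcal N_d$ first computes $P(\theta)x$, one block at a time. It then computes
$$a=Kx-R\,P(\theta)x,\qquad b=K'x-R'P(\theta)x,\qquad f(x)=\sum_{j=1}^d\phi(a_j,b_j), \tag{7}$$
where $K,K',R,R'$ are dense $d\times d$ layers. It has $4M+4d^2+O(d)\le7d^2$ edges. Let $t=T_0(\mathcal N_d)$.

Take any two $m\times d$ matrices $U,U'$, with $m\le d$, whose rows are constant real linear combinations of the rows of $P$. Fix $R$ and $R'$ accordingly, set the unused rows of all four dense layers to zero, and fix the constant weights in (7). This turns a zero test for $\mathcal N_d$ into a test for $(U,U')$ of the same depth.

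Put $P_0=P$. For $i=0,1,2,3$, let $U$ and $U'$ be the upper and lower halves of $P_i$. Take $\Lambda$ from Proposition 5.1, and put $P_{i+1}=U'-\Lambda U$. Since $\Lambda$ is real, the rows of $P_{i+1}$ are again constant real combinations of the rows of $P$. Four applications of Proposition 5.2 give
$$\log_2\mathrm{gdeg}(P)\ \le\ 36t+d^2+\log_2\mathrm{gdeg}(P_4).$$

The matrix $P_4$ has $d^2/16$ entries, each of degree at most $M\le d^2$. By (F4), $\log_2\mathrm{gdeg}(P_4)\le\frac18d^2\log_2d$. Lemma 5.3 now yields
$$36t\ \ge\ \tfrac18d^2\log_2d-O(d^2).\qquad∎$$

### A.9 Proof of Theorem 3.3 (fully connected networks)

*Lower bound.* Consider (7) with $d=n$ and with a dense matrix $Y$ in place of $P$. The architecture $\mathcal D_n$ realizes this function with the following pre-activations, unused units being set to zero:

1. $\pm x$ and $\pm Yx$;
2. $\pm a$ and $\pm b$;
3. $\pm a$ and $\pm(a-b)$;
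4. $a-\mathrm{ReLU}(a-b)$ and $-a-\mathrm{ReLU}(b-a)$.

Every weight is a constant or, up to sign, an entry of $Y$, $K$, $K'$, $R$ or $R'$. Take $R$ and $R'$ to be $X$ and $X'$ padded with zero rows. Then each pair $(XY,X'Y)$ with $m\le n/2$ has a test of depth $t=T_0(\mathcal D_n)+O(n^2)$.

Since $r_1\le n^2$, Proposition 5.4 gives $r_n\le n^2+9t\log_2n$. The part of a product of two linear forms that is bilinear in the two matrices has rank at most two. So the border rank of $n\times n$ matrix multiplication is at most $2r_n$. By (F5),
$$n^\omega\le2n^2+18t\log_2n,$$
which is the stated bound.

*Upper bound.* We run lexicographic differentiation with fast matrix multiplication. Start with $B_0=I$. For each hidden layer $\ell$, multiply its weight matrix by $B_{\ell-1}$. Keep the rows whose first nonzero entry is positive, set the other rows to zero, and call the result $B_\ell$.

For small $\tau>0$, every nonzero row of each product takes the sign of its first nonzero entry at $x_\tau=(\tau,\tau^2,\dots,\tau^n)$. Zero rows vanish identically. By induction, layer $\ell$ equals $B_\ell x$ near $x_\tau$. The output weights times $B_4$ therefore give $\nabla f_w(x_\tau)$ for all small $\tau$, and this vector lies in $\partial f_w(0)$. The cost is $O(n^{\omega+\delta})$. ∎

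### A.10 Proof of Corollary 3.4 (approximation and few random bits)

Since $\gamma<1$, an acceptable output is zero exactly when $\nabla f_w=0$. Run the trees of all $2^b$ seeds in sequence, and test the $d$ coordinates of each output. Label each leaf by the majority verdict. This is a zero test of depth at most $2^b(t+d)$. ∎
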